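# Efficient inference for subgraph densities in noisy dynamic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best possible asymptotic accuracy for estimating subgraph densities from three or more noisy snapshots of an evolving network, with unknown error and evolution rates. MacDonald and Kolaczyk (2026) gave a generalized method of moments (GMM) estimator of the edge density and the rates. It is optimal among weightings of a chosen set of moments, under assumptions that they checked numerically. We prove those assumptions, and then improve on the estimator. For the rates and any finite collection of subgraph densities, we find the exact local asymptotic minimax risk over all estimators. It is a functional of the graph limit of the underlying network. A single estimator attains it at every graph limit, satisfies a normal approximation along every sequence of networks, and has a closed-form covariance estimate. For edge density, its asymptotic variance is strictly below that of GMM whenever the graph limit is nonconstant, and the ratio can be arbitrarily small.

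**Keywords:** graphon; hidden Markov model; local asymptotic minimax risk; measurement error; subgraph inference

## 1 Introduction

The edges of an observed network are often recorded with error, and these errors carry over to summaries such as the edge and triangle densities. Balachandran et al. (2017) described their effect on subgraph counts. Chang et al. (2022) showed that one noisy network is not enough when the error rates are unknown, and constructed moment estimators from three identically distributed replicates. Le et al. (2018) used a stochastic block model to recover the network itself from replicates. Amed and Banerjee (2026) corrected the edge turnover between two snapshots, using externally calibrated error rates.

The closest work to ours is MacDonald and Kolaczyk (2026), henceforth MK, who replaced exact replicates by a hidden Markov model for each edge. Their main result (MK, Proposition 1) is a central limit theorem for a GMM estimator of the edge density and the four rates. It has three limitations. Its identification and nondegeneracy assumptions are verified only numerically. The edge density must converge to a limit in $(0,1)$. Finally, optimality is established only among estimators built from the same $K+4$ moments, where $K$ is the number of snapshots. For higher-order densities, MK optimize over weighted averages of single-snapshot estimators and use a bootstrap for inference.

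We remove these limitations, and treat all subgraph densities together. The starting point is that *the best way to correct a noisy edge depends on the density of the network around it*. Moments averaged over all node pairs discard this information. We recover it from a coarse partition of the nodes, which requires no model for the underlying network. Table 1 lists the results.

| Result | Statement | Proof |
|---|---|---|
| The assumptions checked numerically by MK hold | Proposition 1 | Appendix A |
| Joint inference for every sequence of networks | Proposition 2 | Appendix C |
| Exact local minimax risk over all estimators | Proposition 3 | Appendix D |
| Strict and unbounded improvement on GMM | Proposition 4 | Appendix E |
| Identical replicates and time-varying rates | Corollary 1 | Appendix F |

*Table 1: Location of the results. Propositions 2 and 3 are the main ones.*

Several of our tools come from earlier work. Substituting unbiased surrogate edges into a subgraph density is due to Chang et al. (2022). Our surrogate is the optimal "$u,v$" function of Robbins, as characterized by Zhang (2005), and our lower bound adapts Zhang's treatment of sums of latent variables. The link between fixed and random nuisance parameters is studied by Bickel and Klaassen (1986) and Pfanzagl (1993). Weakly regular partitions are due to Frieze and Kannan (1999), and building regular partitions from random neighborhoods appears in Ishigami (2009) and Tao (2009). To our knowledge, the efficiency bound for a deterministic network and its adaptive attainment are new, both in the model of MK and in that of Chang et al. (2022).

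## 2 Noisy dynamic network model

We use the model of MK. There are $n$ nodes, $N=\binom n2$ node pairs, and a fixed number $K\ge3$ of snapshots. The initial network $A=A^{(1)}$ is deterministic and unknown. For each pair $e$, the hidden chain $A_e^{(1)},\dots,A_e^{(K)}$ moves from $0$ to $1$ with probability $\lambda$, and from $1$ to $0$ with probability $\mu$. We observe $Y_e=(Y_e^{(1)},\dots,Y_e^{(K)})$, in which each hidden $0$ is reported as $1$ with probability $\alpha$, and each hidden $1$ as $0$ with probability $\beta$. Reports are independent given the chain, and different pairs are independent. The rates $\theta=(\alpha,\beta,\lambda,\mu)$ lie in
$$\Theta=\{\theta\in(0,1)^4:\ \kappa:=1-\alpha-\beta>0,\ \ \gamma:=1-\lambda-\mu>0\}.$$

Let $p_0$ and $p_1$ be the laws of $Y_e$ on $\{0,1\}^K$ when $A_e=0$ and $A_e=1$. For $w\in[0,1]$, put $p_w=(1-w)p_0+wp_1$, with expectation $\mathbb E_w$. All these probabilities are positive and polynomial in $\theta$. We show the dependence on $\theta$ only when needed, and $\nabla$ always differentiates in $\theta$.

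### 2.1 Model identifiability

Identification of hidden Markov models from three consecutive observations is classical (Allman et al., 2009; Hsu et al., 2012). We need an explicit inverse that stays smooth when the initial state is degenerate.

Recall that the moment vector $m^*$ of MK consists of $y_1,\dots,y_{K-3}$ and the counts, along $y\in\{0,1\}^K$, of the seven consecutive triples other than $111$. Their initializing vector $m^{(\mathrm{init})}$ also contains these seven counts.

**Proposition 1.** *Let $K\ge3$.*

*(a) There is an explicit map $\Lambda$, smooth on an open set containing all the laws $p_{w,\theta}$, such that $\Lambda(p_{w,\theta})=(w,\theta)$ for all $(w,\theta)\in[0,1]\times\Theta$.*

*(b) The expectations of $m^{(\mathrm{init})}$ and $m^*$ under $p_{w,\theta}$ are injective functions of $(w,\theta)$, with derivatives of full column rank. The covariance matrices of $m^*$ under $p_0$ and $p_1$ are positive definite. Hence Assumptions 1, 3 and 4 of MK hold.*

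### 2.2 Subgraph densities and graph limits

For a simple graph $F$ and a real array $X=(X_e)$, let $C_F(X)$ be the average of $\prod_{ab\in E(F)}X_{\varphi(a)\varphi(b)}$ over injective maps $\varphi:V(F)\to\{1,\dots,n\}$. Densities that prescribe both edges and non-edges are linear combinations of these. Fix a vector $C(X)\in\mathbb R^q$ of such linear combinations, whose first coordinate is the edge density. We write $\delta$ for the edge density of $A$. The target is
$$\psi=\psi(A,\theta)=(C(A),\theta)\in\mathbb R^{q+4}.$$

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and $W_A$ is the step graphon of $A$. Unmarked integrals are over $[0,1]^2$. The cut norm is $\|W\|_\square=\sup_{S,T}|\int_{S\times T}W|$. The cut distance $d_\square(U,W)$ is the infimum of $\|U-W\|_\square$ over measure-preserving relabellings of $U$. Every sequence of growing networks has a subsequence converging to a graphon in this distance, and convergence is equivalent to convergence of all subgraph densities (Lovász, 2012). Cut-distance balls are therefore the natural neighborhoods for our problem.

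Define the gradient $g_e(X)=N\,\partial C(X)/\partial X_e$. Its graphon analog $g_W(x,y)\in\mathbb R^q$ is defined linearly from the case $C=C_F$. For each edge $ab$ of $F$, integrate $\prod_{cd\in E(F)\setminus ab}W(x_c,x_d)$ over all variables except $x_a=x$ and $x_b=y$. Then symmetrize in $(x,y)$ and sum over $ab$. For example, $g_W=1$ for edges, and $g_W(x,y)=3\int_0^1W(x,z)W(z,y)\,dz$ for triangles.

## 3 Efficient estimation of subgraph densities

### 3.1 Edgewise scores

For $w\in[0,1]$, define
$$u_w=\frac{p_1-p_0}{p_w},\qquad \ell_w=\frac{\nabla p_w}{p_w},\qquad \iota(w)=\mathbb E_wu_w^2,\qquad b(w)=\frac{\mathbb E_w(u_w\ell_w)}{\iota(w)}.$$
Here $\iota(w)>0$, because $p_0\ne p_1$. The *surrogate edge* $v_w$ and the *efficient score* $s_w$, with their associated variances, are
$$v_w=w+\frac{u_w}{\iota(w)},\quad s_w=\ell_w-b(w)u_w,\quad \sigma^2(w)=\frac1{\iota(w)}-w(1-w),\quad J(w)=\mathbb E_w(s_ws_w^\top).$$
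All of these are smooth on $[0,1]\times\Theta$.

For any function $f$, we have $\mathbb E_1f-\mathbb E_0f=\mathbb E_w(fu_w)$. Since $s_w$ is orthogonal to $1$ and $u_w$ in $L^2(p_w)$, it follows that
$$\mathbb E_0v_w=0,\qquad \mathbb E_1v_w=1,\qquad \mathbb E_0s_w=\mathbb E_1s_w=0\qquad\text{for every }w.\tag{1}$$
Thus a poor choice of $w$ causes no bias.

We also have $\sigma^2(w)=(1-w)\mathbb E_0v_w^2+w\mathbb E_1(v_w-1)^2$, which is positive because $v_w$ is nonconstant. Moreover, $J(w)$ is positive definite. Indeed, if $t^\top s_w\equiv0$, then the derivative of $(w,\theta)\mapsto p_{w,\theta}$ vanishes in the direction $(-t^\top b(w),t)$, and Proposition 1(a) forces $t=0$.

For a graphon $W$, put $J_W=\int J(W)$ and $B_W=\int g_W\,b(W)^\top$. The efficiency bound will be
$$\Sigma(W,\theta)=\begin{pmatrix}\int\sigma^2(W)g_Wg_W^\top+B_WJ_W^{-1}B_W^\top&-B_WJ_W^{-1}\\-J_W^{-1}B_W^\top&J_W^{-1}\end{pmatrix}.$$
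For a contrast $a=(a_1,a_2)\in\mathbb R^q\times\mathbb R^4$, write $G=a_1^\top g_W$ and $\zeta=a_2-\int G\,b(W)$. Then
$$V_a(W,\theta):=a^\top\Sigma(W,\theta)a=\int G^2\sigma^2(W)+\zeta^\top J_W^{-1}\zeta.\tag{2}$$

### 3.2 Estimation with unknown $\theta$

The estimator is computed in five steps.

1. **Pilot.** Apply $\Lambda$ to the empirical law of the $Y_e$, and keep the rates $\tilde\theta$. If they are undefined or outside $\Theta$, use a fixed point of $\Theta$.

2. **Partition.** Draw $M=\lfloor\frac13\log_2n\rfloor$ *anchor* nodes, independently and uniformly. Color each node by its vector of adjacencies to the anchors in $Y^{(1)}$. Let $\mathcal E$ be the set of pairs containing no anchor. Divide $\mathcal E$ into *cells* according to the unordered pair of endpoint colors.

3. **Local densities.** For $e\in\mathcal E$, let $\hat w_e$ be the mean of $(Y^{(1)}-\tilde\alpha)/\tilde\kappa$ over the cell of $e$, truncated to $[0,1]$. For $e\notin\mathcal E$, let $\hat w_e=1/2$. Let $\widehat W$ be the step graphon on the color classes with these cell values, taking the value $1/2$ where a cell is empty.

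4. **Rates.** Set
$$\hat\theta=\tilde\theta+\Big\{\int J(\widehat W,\tilde\theta)\Big\}^{-1}\frac1N\sum_{e\in\mathcal E}s_{\hat w_e,\tilde\theta}(Y_e),$$
keeping $\tilde\theta$ if the result is outside $\Theta$.

5. **Densities.** Set $\widehat X_e=v_{\hat w_e,\hat\theta}(Y_e)$ for every pair, and report
$$\hat\psi=(C(\widehat X),\hat\theta),\qquad\widehat\Sigma=\Sigma(\widehat W,\hat\theta).$$

No numerical optimization or bootstrap is involved. Let $\mathcal F$ be the $\sigma$-field generated by the anchors and the $Y_e$ with $e\notin\mathcal E$.

**Proposition 2.** *Let $K\ge3$. Let $A=A_n$ be any sequence of networks on $n$ nodes, and let $\theta=\theta_n$ stay in a compact subset of $\Theta$. There are $\mathcal F$-measurable graphons $U_n$, with $\|U_n-W_A\|_\square\to0$ in probability, for which the following hold.*

*(a) We have $\widehat\Sigma-\Sigma(U_n,\theta)\to0$ in probability. For every bounded Lipschitz function $\phi$,*
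$$\mathbb E\big[\phi\{\sqrt N(\hat\psi-\psi)\}\mid\mathcal F\big]-\int_{\mathbb R^{q+4}}\phi\ d\mathcal N\{0,\Sigma(U_n,\theta)\}\to0\quad\text{in probability.}$$

*(b) The block $\widehat\Sigma_5$ of $\widehat\Sigma$ corresponding to $(\delta,\theta)$ satisfies*
$$\sqrt N\,\widehat\Sigma_5^{-1/2}\begin{pmatrix}\hat\delta-\delta\\ \hat\theta-\theta\end{pmatrix}\overset d\to\mathcal N(0,I_5).$$

*(c) If $d_\square(W_A,W)\to0$ and $\theta_n\to\theta_\infty$, then $a^\top\widehat\Sigma a\le V_a(W,\theta_\infty)+o_P(1)$ for every $a$.*

**Remark 1.** Parts (a) and (b) place no condition on the networks, which may be sparse and need not converge. By (a), the Wald interval for $a^\top\psi$ has asymptotically nominal coverage whenever $a^\top\widehat\Sigma a$ stays away from zero. This holds for any $C_F(A)$ that stays away from zero, since $\int g_WW$ is $|E(F)|$ times the density of $F$ in $W$. The delta method then covers summaries such as the clustering coefficient.

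### 3.3 Optimality among all estimators

For a graphon $W$ and $\theta\in\Theta$, let $\mathcal B_n(\varepsilon)$ be the set of $(A,\theta')$ such that $A$ has $n$ nodes, $\theta'\in\Theta$, $d_\square(W_A,W)\le\varepsilon$ and $|\theta'-\theta|\le\varepsilon$. Let $L\ge0$ be bounded, Lipschitz, even, and nondecreasing on $[0,\infty)$. The local risk of a possibly randomized estimator $T$ of $a^\top\psi$ is
$$\mathcal R_{n,\varepsilon}(T)=\sup_{(A,\theta')\in\mathcal B_n(\varepsilon)}\mathbb E_{A,\theta'}\,L\big[\sqrt N\{T-a^\top\psi(A,\theta')\}\big].$$

**Proposition 3.** *Let $K\ge3$ and $Z\sim\mathcal N(0,1)$. For every graphon $W$, every $\theta\in\Theta$ and every contrast $a$,*
$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\inf_T\mathcal R_{n,\varepsilon}(T)=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathcal R_{n,\varepsilon}(a^\top\hat\psi)=\mathbb E\,L\big\{V_a(W,\theta)^{1/2}Z\big\}.$$

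The infimum includes estimators tailored to $W$, $\theta$, $a$ and $L$. The estimator $\hat\psi$ uses none of them.

## 4 Comparison with GMM estimation

In this section the target is $(\delta,\theta)$, so $q=1$. When the edge density converges to $\delta\in(0,1)$, the estimator of MK has asymptotic covariance
$$\Sigma^{\mathrm{GMM}}(\delta,\theta)=\{D^\top(\Sigma^*)^{-1}D\}^{-1}.$$
Here $D$ is the derivative of $\mathbb E_\delta m^*$ in $(\delta,\theta)$, and $\Sigma^*=(1-\delta)\operatorname{Cov}_0m^*+\delta\operatorname{Cov}_1m^*$. We write $\Sigma(\delta,\theta)$ for our bound at the constant graphon $\delta$. The subscript $11$ denotes the edge density entry.

**Proposition 4.** *Let $K\ge3$, and let $W$ be a graphon with $\int W=\delta\in(0,1)$.*

*(a) For every $\theta\in\Theta$, we have $\Sigma(W,\theta)\preceq\Sigma(\delta,\theta)\preceq\Sigma^{\mathrm{GMM}}(\delta,\theta)$.*

*(b) If $W$ is not almost everywhere constant, then $\Sigma_{11}(W,\theta)<\Sigma_{11}(\delta,\theta)$ for every $\theta\in\Theta$.*

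*(c) Fix a nonconstant $W$, and fix $\lambda,\mu$ with $\lambda/(\lambda+\mu)=\delta$. Let $\alpha=\beta=(1-\kappa)/2$. As $\kappa\downarrow0$,*
$$\Sigma_{11}(W,\theta)=O(\kappa^{-4}),\qquad\Sigma^{\mathrm{GMM}}_{11}(\delta,\theta)\ge\Sigma_{11}(\delta,\theta)\ge c\,\kappa^{-6},$$
*for some constant $c>0$.*

**Remark 2.** The gain in (b) and (c) cannot be obtained by adding edge-averaged moments. The proof of (a) shows that the asymptotic covariance of GMM with any such moments is at least $\Sigma(\delta,\theta)$. At a stationary density, pooled data determine $\delta$ only through moments of order three or more. Regions with different densities determine it through second moments.

## 5 Other replication models

The same estimator is efficient for the replicates of Chang et al. (2022). It also handles evolution rates that change over time, one of the extensions proposed by MK.

**Corollary 1.** *Let $K\ge3$, and consider either of the following models.*

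*(i) Identical replicates: $\lambda=\mu=0$ is known, and $\theta=(\alpha,\beta)$.*

*(ii) Time-varying evolution: step $k$ has its own unknown rates $\lambda_k,\mu_k>0$ with $\lambda_k+\mu_k<1$, and $\theta$ collects these rates together with $\alpha$ and $\beta$.*

*Use the pilot given in Appendix F, and adjust dimensions to those of $\theta$. Then Proposition 2 holds if the edge densities stay in a compact subset of $(0,1)$, and Proposition 3 holds if $0<\int W<1$.*

## 6 Conclusions and future work

For a fixed number of snapshots, Propositions 2 and 3 settle first-order efficiency for the subgraph densities of the initial network. The results are asymptotic, and we make no claim about performance at a given $n$. In particular, the number of anchors grows slowly, so the bound may be approached slowly. Other ways of choosing the partition deserve study.

For sparse networks, the normal limit of a higher-order density can be degenerate at scale $\sqrt N$, and the optimal faster rate is not determined here. We have also not treated growing $K$, or the comparison model of MK in which the final network is a second deterministic parameter.

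## Appendix A: Theory for identifiability

*Proof of Proposition 1.* (a) Under $p_w$, let $d_k=\mathbb P(A^{(k)}=1)$, so that $d_1=w$ and $d_{k+1}=\lambda+\gamma d_k$. Let $m_k=\mathbb EY^{(k)}$, and let $c_{jk}$ and $c_{123}$ be the central mixed moments of the reports.

Given the chain, the reports are independent with means $\alpha+\kappa A^{(k)}$. Also, $\mathbb E(A^{(k+1)}-d_{k+1}\mid A^{(1)},\dots,A^{(k)})=\gamma(A^{(k)}-d_k)$. Therefore
$$m_k=\alpha+\kappa d_k,\quad c_{k,k+1}=\kappa^2\gamma d_k(1-d_k),\quad c_{13}=\gamma c_{12},\quad c_{123}=\kappa(1-2d_2)c_{13}.\tag{A.1}$$

Put $r=\alpha+1-\beta$. Then $\kappa(1-2d_2)=r-2m_2$ and $c_{k,k+1}/\gamma=(m_k-\alpha)(1-\beta-m_k)$. These give
$$\gamma\begin{pmatrix}c_{12}\\m_2-m_1\end{pmatrix}=\begin{pmatrix}c_{13}\\m_3-m_2\end{pmatrix},\qquad r\begin{pmatrix}c_{13}\\m_2-m_1\end{pmatrix}=\begin{pmatrix}c_{123}+2m_2c_{13}\\m_2^2-m_1^2+(c_{23}-c_{12})/\gamma\end{pmatrix}.$$
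The vectors on the left never vanish. If $0<w<1$, then $c_{12},c_{13}>0$. If $w\in\{0,1\}$, then $m_2-m_1$ equals $\kappa\lambda$ or $-\kappa\mu$.

Taking inner products with these vectors expresses $\gamma$, and then $r$, as smooth functions of the moments. The remaining parameters are recovered by
$$\kappa=\{(r-2m_2)^2+4c_{23}/\gamma\}^{1/2},\quad\alpha=\frac{r-\kappa}2,\quad d_k=\frac{m_k-\alpha}\kappa,\quad\lambda=d_2-\gamma d_1,$$
together with $\beta=1-\alpha-\kappa$, $\mu=1-\gamma-\lambda$ and $w=d_1$. This defines $\Lambda$, using only the law of the first three reports.

(b) The eight triple counts sum to $K-2$. Hence the expectations of seven of them determine the average law of a consecutive triple. The law of a triple is affine in its initial probability, so this average is the three-snapshot law with initial probability
$$\bar d=\frac1{K-2}\sum_{k=1}^{K-2}d_k.$$
Part (a) recovers $(\bar d,\theta)$ smoothly. Given $\theta$, the quantity $\bar d$ is affine in $w$, with positive slope. The moment maps thus have smooth left inverses, which gives injectivity and full rank.

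Since $p_0$ and $p_1$ have full support, it remains to show that no nontrivial linear combination of the coordinates of $m^*$ is constant. Such a combination has the form
$$\sum_{k\le K-3}x_ky_k+\sum_{k\le K-2}f(y_k,y_{k+1},y_{k+2}),\qquad f(1,1,1)=0.$$
Expand $f$ as a multilinear polynomial, and suppose that the combination is constant. Inspect, in order, the coefficients of
$$y_{K-2}y_{K-1}y_K,\quad y_{K-2}y_K,\quad y_{K-1}y_K,\quad y_{K-2}y_{K-1},\quad y_K,\quad y_{K-1},\quad y_{K-2}.$$
Each forces one more nonconstant coefficient of $f$ to vanish. Thus $f$ is constant, so $f=0$, and then every $x_k=0$. Uniform eigenvalue bounds on compact parameter sets follow by continuity. ∎

## Appendix B: Supporting lemmas

Write $\langle x_e\rangle=N^{-1}\sum_ex_e$ and $\langle x_e\rangle_{\mathcal E}=N^{-1}\sum_{e\in\mathcal E}x_e$. Implied constants may depend on $K$, the subgraphs, the compact set of rates, and bounds on array entries. They do not depend on $n$ or $A$.

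**Lemma 1.** *Let $X$ and $X'=X+\Delta$ be bounded arrays, and set*
$$\mathrm{Rem}=C(X')-C(X)-\langle g_e(X)\Delta_e\rangle,\qquad\mathrm{Dif}=\langle|g_e(X')-g_e(X)|^2\rangle.$$

*(i) Both $|\mathrm{Rem}|$ and $\mathrm{Dif}$ are $O(\langle\Delta_e^2\rangle)$.*

*(ii) If $X$ is fixed and the $\Delta_e$ are independent and centered, then $\mathbb E|\mathrm{Rem}|^2=O(n^{-3})$ and $\mathbb E\,\mathrm{Dif}=O(n^{-1})$.*

*(iii) For graphons $U$ and $W$, we have $\int|g_U-g_W|^2=O(\|U-W\|_\square)$.*

*Proof.* It suffices to consider $C=C_F$.

(i) Expand each product. A term with at least two factors $\Delta_e,\Delta_{e'}$ is $O(\Delta_e^2+\Delta_{e'}^2)$. Under a uniform injective map, each edge of $F$ lands on a uniform pair, which bounds $\mathrm{Rem}$. Telescoping the products and applying Jensen's inequality bounds $\mathrm{Dif}$.

(ii) The polynomial $C_F$ is multilinear. Its derivative with respect to a set of pairs spanning $\nu$ nodes is $O(n^{-\nu})$, and vanishes if $\nu>|V(F)|$. Products of the $\Delta_e$ over distinct sets are orthogonal. Two or more pairs span $\nu\ge3$ nodes, and $O(n^\nu)$ sets span $\nu$ nodes. Hence $\mathbb E|\mathrm{Rem}|^2\lesssim\sum_{\nu\ge3}n^\nu n^{-2\nu}$.

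In $g_e(X')-g_e(X)$, there are $O(n^{\nu-2})$ sets that span $\nu\ge3$ nodes together with $e$. Each has coefficient $O(n^{2-\nu})$. The second moment is therefore $O(n^{-1})$.

(iii) We use the counting lemma (Lovász, 2012, Lemma 10.24). It states that if graphons are attached to the edges of a simple graph, then changing one of them from $U$ to $W$ changes the integral of their product by at most $\|U-W\|_\square$.

Take one rooted integral in the definition of $g$, and expand the squared $L^2$ distance between its versions for $U$ and $W$. This gives three integrals over the graph made by gluing two copies of $F-ab$ at $a$ and $b$. That graph is simple, so the counting lemma applies. ∎

**Lemma 2.** *For $G\in\mathbb R$ and $t\in\mathbb R^4$, define*
$$Q(w;G,t)=G^2\sigma^2(w)-2G\,t^\top b(w)-t^\top J(w)t,$$
$$\Phi(w,f)=(1-w)\mathbb E_0f^2+w\mathbb E_1(f-G)^2-2\sum_yf(y)\,t^\top\nabla p_w(y).$$

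*(i) $Q(w;G,t)$ is the minimum of $\Phi(w,f)$ subject to $\mathbb E_0f=0$ and $\mathbb E_1f=G$. The unique minimizer is $f_w=Gv_w+t^\top s_w$. In particular, $Q$ is concave in $w$.*

*(ii) With $G=a_1^\top g_W$,*
$$V_a(W,\theta)=\max_t\Big\{2a_2^\top t+\int Q(W;G,t)\Big\},$$
*and the unique maximizer is $J_W^{-1}\zeta$.*

*(iii) $\Sigma(W,\theta)$ is Lipschitz in $(W,\theta)$ for the $L^1$ norm on $W$, when $\theta$ ranges over a compact set. If $d_\square(W_n,W)\to0$, then $\limsup_nV_a(W_n,\theta)\le V_a(W,\theta)$.*

*Proof.* (i) A feasible function is $f=Gv_w+r$, where $r$ is orthogonal to $1$ and $u_w$ in $L^2(p_w)$. Then
$$\Phi(w,f)=G^2\sigma^2(w)-2G\,t^\top b(w)+\mathbb E_wr^2-2\mathbb E_w(r\,t^\top s_w),$$
which is minimized by $r=t^\top s_w$. The constraints do not involve $w$, and $\Phi$ is affine in $w$. So $Q$ is concave.

(ii) This follows from (2), since $\zeta^\top J_W^{-1}\zeta=\max_t(2\zeta^\top t-t^\top J_Wt)$.

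(iii) The Lipschitz property follows from smoothness of the edgewise quantities, telescoping in $g_W$, and the uniform positive definiteness of $J$.

For the second claim, $\Sigma$ is invariant under relabelling, so assume $\|W_n-W\|_\square\to0$. The maximizers $t_n$ in (ii) are bounded. By (i),
$$Q(w';G,t)\le\Phi(w',f_w)=Q(w;G,t)+(w'-w)H(w;G,t),$$
where $H=\Phi(1,f_w)-\Phi(0,f_w)$ is a polynomial in $(G,t)$ with coefficients continuous in $w$. By Lemma 1(iii), we may replace $a_1^\top g_{W_n}$ by $G=a_1^\top g_W$ at a cost of $o(1)$. Hence
$$V_a(W_n,\theta)\le V_a(W,\theta)+\int(W_n-W)H(W;G,t_n)+o(1).$$
For each fixed bounded function $h$, we have $\int(W_n-W)h\to0$, as one sees by approximating $h$ in $L^1$ with linear combinations of indicators of rectangles. Apply this to the finitely many coefficients of $H(W;G,t)$ as a polynomial in $t$. ∎

**Lemma 3.** *Let $U_n$ be obtained by averaging $W_A$ over each product of two color classes. Then $\|U_n-W_A\|_\square=O_P(M^{-1/4})$.*

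*Proof.* Condition on $Y^{(1)}$. Let $\Gamma$ be its step graphon, viewed also as an operator on $L^2[0,1]$, with columns $\Gamma_i$. Let $\Pi_j$ be the projection that averages over the color classes of the first $j$ anchors. Put $z_j(i)=(I-\Pi_j)\Gamma_i$.

If $i'$ is the next anchor, then $z_j(i')$ lies in the range of $\Pi_{j+1}-\Pi_j$ and has norm at most one. With $(\cdot,\cdot)$ the $L^2$ inner product, this gives
$$\|z_j(i)\|^2-\|z_{j+1}(i)\|^2=\|(\Pi_{j+1}-\Pi_j)\Gamma_i\|^2\ge\big(z_j(i),z_j(i')\big)^2.$$
The average of the right side over $i$ and $i'$ is the sum of the fourth powers of the singular values of $(I-\Pi_j)\Gamma$. This is at least $\|(I-\Pi_M)\Gamma\|_{\mathrm{op}}^4$. Taking expectations and summing over $j<M$, we obtain $M\,\mathbb E\|(I-\Pi_M)\Gamma\|_{\mathrm{op}}^4\le1$. Since $\Gamma$ is symmetric,
$$\|\Gamma-\Pi_M\Gamma\Pi_M\|_\square\le2\|(I-\Pi_M)\Gamma\|_{\mathrm{op}}=O_P(M^{-1/4}).$$

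Hoeffding's inequality, with a union bound over the $4^n$ pairs of node sets, gives $\|\Gamma-\alpha-\kappa W_A\|_\square=O_P(n^{-1/2})$. Block averaging preserves constants and does not increase the cut norm. The claim follows because $\kappa$ is bounded away from zero. ∎

## Appendix C: Theory for the efficient estimator

*Proof of Proposition 2.* Take $U=U_n$ from Lemma 3. For $e\in\mathcal E$, let $w_e$ be the mean of $A$ over the cell of $e$. For $e\notin\mathcal E$, let $w_e=1/2$. The cells, $U$ and the $w_e$ are $\mathcal F$-measurable. Given $\mathcal F$, the $Y_e$ with $e\in\mathcal E$ are independent, with their original laws. There are at most $4^M\le n^{2/3}$ cells. Put $\epsilon_n^2=n^{2/3}/N$, and note that $\epsilon_n^2=o(N^{-1/2})$.

*Step 1: the preliminary estimates.* The empirical law of the $Y_e$ is $p_{\delta,\theta}+O_P(N^{-1/2})$. Proposition 1(a), with compactness, gives $\tilde\theta-\theta=O_P(N^{-1/2})$.

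In a cell $c$ with $N_c$ pairs, write $w_c$ and $\hat w_c$ for the common values of $w_e$ and $\hat w_e$. The cell mean of $Y^{(1)}$ has conditional expectation $\alpha+\kappa w_c$ and conditional variance at most $1/N_c$. Truncation can only reduce the error, so
$$\langle(\hat w_e-w_e)^2\rangle=O_P(\epsilon_n^2).\tag{C.1}$$

At most $(2M+1)n$ matrix entries are diagonal or involve an anchor. Deleting them changes the block averages of $W_A$ by $O(M/n)$ in $L^1$. Together with (C.1), this gives
$$\|\widehat W-U\|_1=o_P(1).\tag{C.2}$$

*Step 2: averages over cells.* Suppose $\chi_0$ and $\chi_1$ are functions of $(w,g)$, with bounded values and Lipschitz constants on the relevant bounded domain. Then
$$\big\langle\chi_{A_e}(w_e,g_e(A))\big\rangle_{\mathcal E}=\int\{(1-U)\chi_0(U,g_U)+U\chi_1(U,g_U)\}+o_P(1).\tag{C.3}$$
To see this, note that $g_e(A)$ differs by $O(1/n)$ from $g_{W_A}$ on the square corresponding to $e$. By Lemmas 1(iii) and 3, we may replace it by the value of $g_U$ there, which is constant on cells. A fraction exactly $w_c$ of the pairs in cell $c$ have $A_e=1$. Finally, replacing $w_c$ by the block value of $U$, and restoring the deleted entries, costs $O(M/n)$.

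*Step 3: the effect of substitution.* Let $f$ be $v$ or a coordinate of $s$. Let $x_e$ be bounded deterministic coefficients, and suppose $\theta'-\theta=O_P(N^{-1/2})$. We claim that
$$\big\langle x_e\{f_{\hat w_e,\theta'}(Y_e)-f_{w_e,\theta}(Y_e)\}\big\rangle_{\mathcal E}=-\Big\langle x_e\sum_yf_{w_e,\theta}(y)\nabla p_{A_e}(y)\Big\rangle_{\mathcal E}^{\top}(\theta'-\theta)+o_P(N^{-1/2}).\tag{C.4}$$

Differentiating (1) gives, for $j\in\{0,1\}$,
$$\mathbb E_j\partial_wf=0,\qquad\mathbb E_j\nabla f=-\sum_yf(y)\nabla p_j(y).$$
Expand the left side of (C.4) to first order. By (C.1), the remainder is $O_P(\epsilon_n^2)$. The term in $\theta'-\theta$ gives the right side, by the conditional law of large numbers.

The remaining term is $N^{-1}\sum_c(\hat w_c-w_c)S_c$, where $S_c=\sum_{e\in c}x_e\,\partial_wf_{w_c,\theta}(Y_e)$. The summands of $S_c$ are conditionally independent and centered, so $\mathbb E(S_c^2\mid\mathcal F)\lesssim N_c$. By Cauchy–Schwarz, this term is at most
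$$\Big\{\frac1N\sum_cN_c(\hat w_c-w_c)^2\Big\}^{1/2}\Big\{\frac1N\sum_c\frac{S_c^2}{N_c}\Big\}^{1/2}=O_P(\epsilon_n^2).$$
This proves (C.4).

*Step 4: the rates.* Write $s_e=s_{w_e,\theta}(Y_e)$. Apply (C.4) with $f=s$, $x_e=1$ and $\theta'=\tilde\theta$. Since $\mathbb E_w(s_w\ell_w^\top)=J(w)$, equation (C.3) shows that the coefficient of $\tilde\theta-\theta$ is $-J_U+o_P(1)$. By (C.2), $\int J(\widehat W,\tilde\theta)=J_U+o_P(1)$. Therefore
$$\hat\theta-\theta=J_U^{-1}\langle s_e\rangle_{\mathcal E}+o_P(N^{-1/2}).\tag{C.5}$$

*Step 5: the subgraph densities.* Let $X_e=v_{w_e,\theta}(Y_e)$. Let $X^\circ$ equal $A$ on $\mathcal E$, and equal $X$ elsewhere.

Given only the anchors, $X^\circ-A$ has independent centered entries, supported on at most $Mn$ pairs. Lemma 1 gives
$$C(X^\circ)-C(A)=O_P(\sqrt{Mn}/N+n^{-3/2})=o_P(N^{-1/2}),\qquad\langle|g_e(X^\circ)-g_e(A)|^2\rangle=O(M/n).$$

Given $\mathcal F$, the array $X^\circ$ is fixed and $X-X^\circ$ has independent centered entries. Apply Lemma 1(ii) again. Replacing $g_e(X^\circ)$ by $g_e(A)$ in the linear term causes an error with conditional variance $O(M/(nN))$. Thus
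$$C(X)-C(A)=\langle g_e(A)(X_e-A_e)\rangle_{\mathcal E}+o_P(N^{-1/2}),\qquad\langle|g_e(X)-g_e(A)|^2\rangle=O_P(M/n).\tag{C.6}$$

By (C.1) and (C.5), $\langle(\widehat X_e-X_e)^2\rangle=O_P(\epsilon_n^2)$. Lemma 1(i), (C.6) and Cauchy–Schwarz now give
$$C(\widehat X)-C(X)=\langle g_e(A)(\widehat X_e-X_e)\rangle+O_P\big(\epsilon_n^2+\epsilon_n\sqrt{M/n}\big).$$
The remainder is $o_P(N^{-1/2})$. The pairs outside $\mathcal E$ contribute $O_P(N^{-1/2}M/n)$, because $\hat w_e=w_e$ for them.

For the other pairs, use (C.4) with $f=v$, with $\theta'=\hat\theta$, and with $x_e$ a coordinate of $g_e(A)$. Then use (C.3) and $\mathbb E_w(v_w\ell_w)=b(w)$. We obtain
$$C(\widehat X)-C(A)=\langle g_e(A)(X_e-A_e)\rangle_{\mathcal E}-B_U(\hat\theta-\theta)+o_P(N^{-1/2}).\tag{C.7}$$

*Step 6: conclusion.* Given $\mathcal F$, the vectors $\big(g_e(A)(X_e-A_e),\,s_e\big)$, for $e\in\mathcal E$, are independent, centered and bounded. Their cross-covariance averages to zero, because
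$$(1-w)\mathbb E_0(v_ws_w)+w\mathbb E_1\{(v_w-1)s_w\}=\mathbb E_w(v_ws_w)=0.$$
By (C.3), their sum divided by $\sqrt N$ has conditional covariance
$$\operatorname{diag}\Big\{\int\sigma^2(U)g_Ug_U^\top,\ J_U\Big\}+o_P(1).$$
The central limit theorem for bounded triangular arrays applies along subsequences on which this covariance converges, whether or not the limit is singular. With (C.5) and (C.7), it gives the normal approximation in (a). Consistency of $\widehat\Sigma$ follows from (C.2) and Lemma 2(iii).

By (2) and the uniform positivity of $\sigma^2$, the $(\delta,\theta)$ block of $\Sigma(U,\theta)$ is uniformly positive definite. This proves (b). In the setting of (c), Lemma 3 gives $d_\square(U_n,W)\to0$ in probability, so Lemma 2(iii) applies. ∎

## Appendix D: Theory for the minimax bound

We use the following case of the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, for every $z\in\mathbb R$, under $P_{n,0}$,
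$$\log\frac{dP_{n,z}}{dP_{n,0}}=zZ_n-\frac{z^2\mathcal I}2+o_P(1),\qquad Z_n\overset d\to\mathcal N(0,\mathcal I).$$
Let $\bar L\ge0$ be continuous, even, and nondecreasing on $[0,\infty)$. Then any statistics $T_n$ satisfy
$$\sup_{\mathcal Z\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{z\in\mathcal Z}\mathbb E_{n,z}\bar L(T_n-z\mathcal I)\ge\mathbb E\bar L(\mathcal I^{1/2}Z).\tag{D.1}$$
The statement is immediate when $\mathcal I=0$.

*Proof of Proposition 3.* For the upper bound, take any sequence $(A_n,\theta_n)$ with $d_\square(W_{A_n},W)\to0$ and $\theta_n\to\theta$. Proposition 2(a) and (c) bound its limiting risk by $\mathbb EL\{V_a(W,\theta)^{1/2}Z\}$. The same holds along subsequences. A diagonal choice of nearly worst-case parameters gives the upper bound.

For the lower bound, fix $\varepsilon>0$. Let $U$ be a step graphon on finitely many equal intervals, with values in $(0,1)$ and $\|U-W\|_1<\varepsilon/2$. We show that
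$$\liminf_n\inf_T\mathcal R_{n,\varepsilon}(T)\ge\mathbb EL\{V_a(U,\theta)^{1/2}Z\}.$$
Letting $U\to W$ in $L^1$ then completes the proof, by Lemma 2(iii).

*Step 1: a prior.* Define $G$ and $\zeta$ as in (2), with $U$ in place of $W$. Set
$$t=J_U^{-1}\zeta,\qquad\eta=G\sigma^2(U),\qquad h=\eta-t^\top b(U),\qquad\omega=U(1-U).$$
For $e=\{i,j\}$, a subscript $e$ denotes evaluation of these step functions at $((i-\frac12)/n,(j-\frac12)/n)$.

Under $P_{n,z}$, draw the $A_e$ independently with success probabilities $U_e+zh_e/\sqrt N$. Then generate the data with rates $\theta_z=\theta+zt/\sqrt N$. Hoeffding's inequality and a union bound, as in Lemma 3, show that $(A,\theta_z)\in\mathcal B_n(\varepsilon)$ with probability tending to one. Since $L$ is bounded, $\mathcal R_{n,\varepsilon}(T)$ is at least the risk of $T$ under $P_{n,z}$, minus $o(1)$.

The $Y_e$ are independent under $P_{n,z}$, with smooth positive probabilities. Their score at $z=0$ is $N^{-1/2}$ times
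$$h_eu_{U_e}+t^\top\ell_{U_e}=\eta_eu_{U_e}+t^\top s_{U_e}.$$
Taylor expansion and the central limit theorem give the likelihood expansion required for (D.1), with
$$\mathcal I=\int\eta^2\iota(U)+t^\top J_Ut.$$
Adjoining an independent random seed does not change this expansion, so randomized estimators are covered.

*Step 2: the target.* Let $U_\bullet$ be the array $(U_e)$. Apply Lemma 1(ii) at the array $(U_e+zh_e/\sqrt N)$, and Lemma 1(i) between that array and $U_\bullet$. At both arrays, $a_1^\top g_e=G_e+O(1/n)$. Hence, under $P_{n,z}$,
$$\sqrt N\,a_1^\top\{C(A)-C(U_\bullet)\}=N^{-1/2}\sum_eG_e(A_e-U_e)+o_P(1).$$

Let $\pi_e^z=P_{n,z}(A_e=1\mid Y_e)$. Then $\pi_e^0=U_e+\omega_eu_{U_e}(Y_e)$, and $\pi_e^z-\pi_e^0=O(N^{-1/2})$. Taking expectations and using the score above,
$$\mathbb E_{n,z}(\pi_e^z-\pi_e^0)=zN^{-1/2}\{h_e-\omega_e\eta_e\iota(U_e)\}+O(N^{-1}).$$
The sum $N^{-1/2}\sum_eG_e(\pi_e^z-\pi_e^0)$ has variance $O(1/N)$. It therefore converges in probability to $z\int G\{h-\omega\eta\iota(U)\}$. Since $1-\omega\iota(U)=\sigma^2(U)\iota(U)$,
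$$a_2^\top t+\int G\{h-\omega\eta\iota(U)\}=\zeta^\top t+\int G\eta\{1-\omega\iota(U)\}=\mathcal I.$$

Splitting $A_e-U_e$ as $(A_e-\pi_e^z)+(\pi_e^z-\pi_e^0)+(\pi_e^0-U_e)$, we conclude that
$$\sqrt N\,a^\top\psi(A,\theta_z)=S_n+z\mathcal I+\xi_n+o_P(1),$$
where
$$S_n=\sqrt N\{a_1^\top C(U_\bullet)+a_2^\top\theta\}+N^{-1/2}\sum_eG_e(\pi_e^0-U_e),\qquad\xi_n=N^{-1/2}\sum_eG_e(A_e-\pi_e^z).$$
Here $S_n$ is a statistic that does not depend on $z$.

*Step 3: the risk.* Given the data, $\xi_n$ is a sum of independent centered terms of size $O(N^{-1/2})$. Its conditional variance converges in probability to
$$\rho^2=\int G^2\{\omega-\omega^2\iota(U)\}=\int G^2\omega\,\iota(U)\sigma^2(U).$$
Put $\bar L(x)=\mathbb EL(x-\rho Z)$. This function is even, and nondecreasing on $[0,\infty)$, since the normal density is symmetric and unimodal. The conditional central limit theorem gives, uniformly over estimators $T$,
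$$\mathbb E_{n,z}L\big[\sqrt N\{T-a^\top\psi(A,\theta_z)\}\big]=\mathbb E_{n,z}\bar L(\sqrt NT-S_n-z\mathcal I)+o(1).$$
By (D.1), the limiting minimax risk is at least $\mathbb EL\{(\mathcal I+\rho^2)^{1/2}Z\}$. Finally, $\iota(U)\{\sigma^2(U)+\omega\}=1$, so
$$\mathcal I+\rho^2=\zeta^\top J_U^{-1}\zeta+\int G^2\sigma^2(U)=V_a(U,\theta).\qquad∎$$

## Appendix E: Theory for the comparison with GMM

*Proof of Proposition 4.* (a) Here $G=a_1$ is constant. Lemma 2 and Jensen's inequality give $V_a(W,\theta)\le V_a(\delta,\theta)$.

For the second inequality, let $f=a^\top\Sigma^{\mathrm{GMM}}D^\top(\Sigma^*)^{-1}m^*$, shifted so that $\mathbb E_0f=0$. Then $\mathbb E_1f=a_1$ and $\sum_yf(y)\nabla p_\delta(y)=a_2$. Also,
$$(1-\delta)\mathbb E_0f^2+\delta\mathbb E_1(f-a_1)^2=a^\top\Sigma^{\mathrm{GMM}}a.$$
By Lemma 2(i), for every $t$,
$$2a_2^\top t+Q(\delta;a_1,t)\le2a_2^\top t+\Phi(\delta,f)=a^\top\Sigma^{\mathrm{GMM}}a.$$
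Maximize over $t$.

(b) Take $a=(1,0)$, and let $t$ be the maximizer in Lemma 2(ii) for $W$. Then
$$V_a(W,\theta)=\int Q(W;1,t)\le Q(\delta;1,t)\le V_a(\delta,\theta).$$
Suppose that both inequalities are equalities, and put $f=f_\delta=v_\delta+t^\top s_\delta$. The second equality gives $t=-J(\delta)^{-1}b(\delta)$, and hence
$$\sum_yf(y)\nabla p_\delta(y)=b(\delta)+J(\delta)t=0.\tag{E.1}$$

The first equality gives $Q(W;1,t)=\Phi(W,f)$ almost everywhere. So $f=f_w$ for at least two values of $w$. For these values, the formula for $f_w$ shows that $fp_w-t^\top\nabla p_w$ lies in the span of $p_0$ and $p_1$. This expression is affine in $w$, so the same is true at $w=0$ and $w=1$. Writing $R=p_1/p_0$, there are thus constants $k_1,\dots,k_4$ with
$$f=t^\top\ell_0+k_1+k_2R=t^\top\ell_1+k_3+k_4/R.\tag{E.2}$$

Given the initial state, the first report is independent of the others. Hence $R(y)=R_1(y_1)R_2(y_2,\dots,y_K)$, with $R_1(1)>R_1(0)$. The factor $R_2$ is obtained by applying the map
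$$x\mapsto\frac{\mu+(1-\mu)x}{1-\lambda+\lambda x}$$
to the corresponding likelihood ratio for $K-1$ snapshots. This map is strictly increasing because $\gamma>0$. It follows that $R_2$ is strictly increasing in both $y_2$ and $y_3$, and takes at least three values.

By (E.2), $t^\top\nabla\log R=k_1-k_3+k_2R-k_4/R$. The left side is a function of $y_1$ plus a function of the other coordinates. Subtracting the values at $y_1=1$ and $y_1=0$ shows that
$$k_2\{R_1(1)-R_1(0)\}R_2-k_4\{R_1(1)^{-1}-R_1(0)^{-1}\}R_2^{-1}$$
is constant. The functions $1$, $x$ and $1/x$ are linearly independent on any three positive points, so $k_2=k_4=0$.

The constraints $\mathbb E_0f=0$ and $\mathbb E_1f=1$ now give $f=t^\top\ell_0=1+t^\top\ell_1$. Multiplying (E.1) by $t^\top$ yields
$$0=(1-\delta)\mathbb E_0f^2+\delta\mathbb E_1(f-1)^2.$$
This is impossible, since $p_0$ and $p_1$ have full support.

(c) For a direction $(h,t)$, with $h\in L^2$ and $t\in\mathbb R^4$, put $S^2=\int\mathbb E_W(hu_W+t^\top\ell_W)^2$. With $\eta=h+t^\top b(W)$, we have $S^2=\int\eta^2\iota(W)+t^\top J_Wt$. Cauchy–Schwarz and (2) give
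$$\Sigma_{11}(W,\theta)+\int W(1-W)=\sup_{(h,t)\ne0}\frac{(\int h)^2}{S^2}.\tag{E.3}$$

*The upper bound.* Let a dot denote the derivative in the direction $(h,t)$ at $(W(x,y),\theta)$. In the notation of (A.1), each of $\dot m_1$, $\dot m_2$ and $\dot c_{12}$ is the expectation of the score times a function bounded by one. Each therefore has $L^2$ norm at most $S$.

We have $m_2=(\alpha+\kappa\lambda-\gamma\alpha)+\gamma m_1$. So $\dot m_2-\gamma\dot m_1$ equals a constant plus $\dot\gamma\kappa W$. Since $W$ is nonconstant, $\dot\gamma=O(S/\kappa)$.

Next, differentiating $c_{12}=\gamma(m_1-\alpha)(1-\beta-m_1)$ gives
$$\dot c_{12}=\dot\gamma\kappa^2W(1-W)+\gamma\kappa\{(1-2W)\dot m_1-(1-W)\dot\alpha-W\dot\beta\}.$$
The functions $W$ and $1-W$ are linearly independent, so $\dot\alpha$ and $\dot\beta$ are $O(S/\kappa)$.

Finally, $\kappa h=\dot m_1-(1-W)\dot\alpha+W\dot\beta$. Thus $\|h\|_2=O(S/\kappa^2)$, and (E.3) gives $\Sigma_{11}(W,\theta)=O(\kappa^{-4})$.

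*The lower bound.* Let $m=\alpha+\kappa\delta$. For $x$ near $\delta$, consider the curve with initial probability $x$ and
$$\lambda_x=(1-\gamma)x,\quad\mu_x=(1-\gamma)(1-x),\quad\kappa_x=\kappa\Big\{\frac{\delta(1-\delta)}{x(1-x)}\Big\}^{1/2},\quad\alpha_x=m-\kappa_xx,\quad\beta_x=1-\alpha_x-\kappa_x.$$
It passes through $(\delta,\theta)$, and the hidden chain is stationary along it. The probability of a sequence $y$ is
$$\mathbb E\prod_{k=1}^K\big\{m^{y_k}(1-m)^{1-y_k}+(2y_k-1)\kappa_x(A^{(k)}-x)\big\}.$$

Expand in powers of $\kappa_x$. The term of order zero is constant in $x$, and the terms of order one vanish. The terms of order two are constant multiples of $\kappa_x^2x(1-x)\gamma^{|j-k|}$, which do not depend on $x$. The remaining terms have derivatives $O(\kappa^3)$ at $x=\delta$.

All sequence probabilities tend to $2^{-K}$ as $\kappa\to0$. This direction therefore has $h=1$ and $S^2=O(\kappa^6)$. Apply (E.3) at the constant graphon $\delta$, and then part (a). ∎

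## Appendix F: Theory for other replication models

*Proof of Corollary 1.* Put $\gamma_k=1-\lambda_k-\mu_k$, which equals $1$ in model (i). The calculation leading to (A.1) gives
$$c_{k,k+1}=\kappa^2\gamma_kd_k(1-d_k),\qquad c_{13}=\gamma_2c_{12},\qquad c_{123}=\kappa(1-2d_2)c_{13}.$$
For $0<w<1$ we have $c_{13}>0$, and so
$$\kappa^2=\Big(\frac{c_{123}}{c_{13}}\Big)^2+\frac{4c_{12}c_{23}}{c_{13}},\qquad\alpha=m_2-\frac12\Big(\kappa-\frac{c_{123}}{c_{13}}\Big).$$
Then $\beta=1-\alpha-\kappa$ and $d_k=(m_k-\alpha)/\kappa$. In model (ii), we further recover
$$\gamma_k=\frac{c_{k,k+1}}{\kappa^2d_k(1-d_k)},\qquad\lambda_k=d_{k+1}-\gamma_kd_k,\qquad\mu_k=1-\gamma_k-\lambda_k.$$
This is a smooth left inverse for $0<w<1$. It supplies a $\sqrt N$-consistent pilot, and shows that $J(w)$ is positive definite for $0<w<1$.

Beyond the pilot, Appendices B–D use only three properties of the model:

- $p_0$ and $p_1$ are distinct, positive and smooth in $\theta$.
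- $\mathbb EY_e^{(1)}=\alpha+\kappa A_e$.
- $J_U$ is uniformly positive definite for the graphons $U$ that occur.

The first two hold in both models. For the third, Lemma 2(i) with $G=0$ and Jensen's inequality give $J_U\succeq J(\int U)$. Under the stated conditions, $\int U$ stays in a compact subset of $(0,1)$ for all these graphons, with probability tending to one. The proofs of Propositions 2 and 3 therefore apply. ∎
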